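\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{A Sharp Threshold for Macrocanonical Models with Rectified Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this article we ask how many neural network statistics can be taken from a single exemplar before its maximum entropy model stops being a Gibbs measure. In dimension $d$ the known rank criterion allows at most $d$ statistics. For one layer of rectified units with independent Gaussian weights, averaged over each channel, we prove that there is a sharp threshold at $\sqrt{8\pi/3}\,d^{3/2}/\log d$ channels. Below it the macrocanonical model is a Gibbs measure. Above it any distribution which matches the statistics in expectation reproduces the whole activation pattern of the exemplar almost surely, and the model is a truncated Gaussian. We extend the existence result to random convolutional layers, with a logarithmic loss. We also show that the exponent $3/2$ does not survive smoothing: with softplus units the model reduces to the exemplar as soon as there are $d\log^4 d$ channels.
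\end{abstract}

\section{Introduction}

A parametric texture model summarizes an exemplar image $x_0\in\R^d$ by a vector of statistics $f(x_0)\in\R^p$, and produces images which are as random as these statistics allow. The number $p$ varies widely. It is several hundred for the wavelet statistics of \cite{portilla}, a few thousand for channel averages in a neural network \cite{ddgl}, and comparable to the number of pixels for the Gram matrices of \cite{gatys}. More statistics describe more structured textures, but they leave less room for innovation. Ustyuzhaninov et al.\ \cite{ustyuzhaninov} report that some random networks reconstruct their input, and Brochard et al.\ \cite{brochard} observe that patches are memorized when there are too many statistics.

In this work we study the role of $p$ in macrocanonical models \cite{zhu,lu,bruna}, where the statistics are matched in expectation. These models are sampled by fitting a Gibbs measure, with density proportional to $\exp(-\ps{\theta}{f(x)})$ times a reference density. Whether a suitable $\theta$ exists is a classical question, whose answer depends on the position of $f(x_0)$ in the convex hull of the range of $f$, see \cite{barndorff,csiszar}. For neural networks this position is hard to determine. De Bortoli, Desolneux, Galerne and Leclaire \cite[Proposition 1]{ddgl} prove that $\theta$ exists for a differentiable sub-linear network whose Jacobian at $x_0$ has rank $p$. This approach is developed in \cite{dddgl}, which also treats rectified units. The rank condition forces $p\leq d$, and we know of no result which says how far one can go beyond it.

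Related problems suggest that the answer should be a multiple of $d$. Thresholds which are linear in the dimension govern the position of the origin in a random convex hull \cite{wendel}, the existence of the maximum likelihood estimator in logistic regression \cite{sur}, and the injectivity of a Gaussian rectified layer \cite{xie}. However, a rectified network is affine on a polyhedron around $x_0$, and each facet of this polyhedron gives a new direction in which the statistics can move. Such polyhedra have many facets. Kabluchko \cite{kabluchko} shows that the zero cell of an isotropic Poisson hyperplane tessellation has on average $(1+o(1))\sqrt{2\pi/3}\,d^{3/2}$ of them. We do not use his formula, but the same constant appears in our result.

Our main contribution is to show that, for one layer of rectified units with independent Gaussian weights, the Gibbs form is lost at
\begin{equation}\label{eq:pstar}
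p^\star=\sqrt{\frac{8\pi}{3}}\;\frac{d^{3/2}}{\log d}\;.
\end{equation}
After describing the model in Section~\ref{sec:models}, we prove in Section~\ref{sec:existence} that it is a Gibbs measure if $p\leq\kappa p^\star$ with $\kappa<1$ (Theorem~\ref{thm:existence}). In Section~\ref{sec:collapse} we prove that if $p\geq \kappa p^\star$ with $\kappa>1$ it is a Gaussian distribution restricted to the polyhedron around $x_0$ (Theorem~\ref{thm:collapse}). We then turn to convolutional features in Section~\ref{sec:conv} and to smooth units in Section~\ref{sec:smooth}. For softplus units the range $p\leq d$ of \cite{ddgl} turns out to be optimal up to logarithmic factors. The limitations of our results are discussed in Section~\ref{sec:persp}.

\section{Maximum entropy models and rectified features}\label{sec:models}

\subsection{Macrocanonical models}

Let $f:\R^d\to\R^p$ be continuous with at most linear growth, and let $J(x)=\exp(-\varepsilon\|x\|^2)$ with $\varepsilon>0$ arbitrary. A probability distribution $\Pi$ is \emph{admissible} if $f$ is $\Pi$-integrable and $\Pi(f)=f(x_0)$. As in \cite{ddgl}, a \emph{macrocanonical model} is an admissible distribution which maximizes $H_J(\Pi)=-\int\log(J^{-1}\rmd\Pi/\rmd x)\,\rmd\Pi$, where $H_J(\Pi)=-\infty$ if $\Pi$ has no density. For $\theta\in\R^p$ the Gibbs measure $\Pi_\theta$ has density $Z(\theta)^{-1}\exp(-\ps{\theta}{f(x)-f(x_0)})J(x)$.

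\begin{definition}
A vector $\theta\in\R^p\setminus\{0\}$ is an \emph{obstruction} if $\ps{\theta}{f(x)-f(x_0)}\geq0$ for all $x\in\R^d$.
\end{definition}

If there is no obstruction, then $\log Z$ has a minimizer $\tilde\theta$ and $\Pi_{\tilde\theta}$ is the macrocanonical model. This is \cite[Theorem 1]{ddgl}, see also \cite[Proposition 5(a)]{dddgl}. Conversely, an obstruction $\theta$ forces every admissible distribution to be supported by $\{x:\ps{\theta}{f(x)-f(x_0)}=0\}$. Note that an obstruction, padded with zeros, remains one when statistics are added.

\subsection{Rectified features}

We consider $p$ channels of $n$ units each, and the channel averages
\begin{equation}\label{eq:features}
f_i(x)=\frac1n\sum_{k=1}^n\varphi(\ell_{ik}(x))\;,\qquad \ell_{ik}(x)=\ps{a_{ik}}{x}+\sigma b_{ik}\;,
\end{equation}
where $a_{ik}\in\R^d$, $b_{ik}\in\R$ and $\sigma\geq0$. Except in Section~\ref{sec:smooth}, $\varphi(t)=t_+=\max(t,0)$. All limits are taken as $d\to\infty$. The exemplar is deterministic, and $x_0$, $\sigma$, $n$, $p$ may depend on $d$. We fix $K\geq2$ and consider the following assumption.

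\medskip\noindent\textbf{H.} \emph{The coordinates of the $a_{ik}$ and the $b_{ik}$ are independent standard Gaussian variables. In addition $n/\log d\to\infty$, $n\leq d^K$, $\|x_0\|^2+\sigma^2=1$ and $\|x_0\|\geq1/K$.}

\medskip
The rectifier is homogeneous, so the normalization of $(x_0,\sigma)$ is only a choice of units. In particular, without biases every exemplar $x_0\neq0$ is covered.

Let $z_{ik}=\ell_{ik}(x_0)$ and $t_{ik}=|z_{ik}|$, which is almost surely positive. We call $T_i=\min_k t_{ik}$ the \emph{gap} of channel $i$. We have
\begin{equation}\label{eq:taylor}
f(x)-f(x_0)=df(x_0)(x-x_0)+\frac{r(x)}{n}\;,\qquad r_i(x)=\sum_{k=1}^n\big(-\sgn(z_{ik})\ell_{ik}(x)\big)_+\;.
\end{equation}
The polyhedron $\mathsf R=\{x:r(x)=0\}$ is the \emph{linear region} of the exemplar. It consists of the images for which no unit has changed sign, and $x_0$ lies in its interior.

\begin{definition}
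Channel $i$ is \emph{exposed} if there exists $x$ such that $r_i(x)>0$ and $r_j(x)=0$ for all $j\neq i$.
\end{definition}

\begin{lemma}\label{lem:obstruction}
A vector $\theta\neq0$ is an obstruction if and only if $\sum_i\theta_i\nabla f_i(x_0)=0$ and $\ps{\theta}{r(x)}\geq0$ for all $x$. In this case $\theta_i\geq0$ for every exposed channel $i$.
\end{lemma}
\begin{proof}
The function $\ps{\theta}{f}$ is affine near $x_0$, so its gradient vanishes at $x_0$ if this point is a minimizer. Both claims then follow from \eqref{eq:taylor}. \qed
\end{proof}

\subsection{Some probabilistic tools}

We write $L=\log d$ and $M=np$, and $N$ is a standard Gaussian variable. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(d^{-A})$ for every $A$. Positive constants $c,C$ do not depend on $d$ and may change from line to line. We denote by $\|\xi\|_{\psi_1}$ the smallest $b$ such that $\E e^{|\xi|/b}\leq2$.

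We use Bernstein's inequality in the following form \cite[Theorem 2.10]{blm}. If $\xi_1,\dots,\xi_l$ are i.i.d.\ and $\E|\xi_1|^k\leq k!\,v\,b^k$ for all $k\geq2$, then for $y>0$
\begin{equation}\label{eq:bernstein}
\Prob\Big(\Big|\sum_{j=1}^l(\xi_j-\E\xi_j)\Big|\geq by\Big)\leq2\exp\big(-c\min(y^2/(lv),y)\big)\;.
\end{equation}
We also use Gordon's inequality \cite{gordon}, as stated in \cite[Theorem II.1(i)]{toh}. Let the matrix $G$ and the vectors $g,h$ have independent standard Gaussian entries, let $\mathsf U,\mathsf V$ be compact and let $F$ be continuous. For any $y\in\R$,
\begin{multline}\label{eq:gordon}
\Prob\Big(\min_{u\in\mathsf U}\max_{v\in\mathsf V}\,[\ps{v}{Gu}+F(u,v)]<y\Big)\\
\leq2\,\Prob\Big(\min_{u\in\mathsf U}\max_{v\in\mathsf V}\,[\|u\|\ps{g}{v}+\|v\|\ps{h}{u}+F(u,v)]\leq y\Big)\;.
\end{multline}
We call the second min-max the \emph{auxiliary problem}. Finally, for fixed $\gamma>0$, the Gram matrix of two independent standard Gaussian vectors of dimension $d-1$ or $d$ has w.o.p.\ both eigenvalues in $[(1-\gamma)d,(1+\gamma)d]$.

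In Sections~\ref{sec:existence} and~\ref{sec:collapse} we assume \textbf{H}. Unless stated otherwise, we fix $\kappa,\beta>0$ and set
\begin{equation*}
p=\lceil\kappa p^\star\rceil\;,\qquad s_0=\frac{3\pi d}{2M}\;,\qquad \tau=\beta\sqrt{\frac{4d}{27}}\;s_0\;,\qquad q=\Prob(T_i>\tau)\;.
\end{equation*}
Then $\sqrt{2/\pi}\,n\tau\sim\beta L/(2\kappa)$. Hence $\tau\to0$, and since $q=\Prob(|N|>\tau)^n$,
\begin{equation}\label{eq:q}
q=d^{-\beta/(2\kappa)+o(1)}\;,\qquad pq=d^{1+(1-\beta/\kappa)/2+o(1)}\;.
\end{equation}
This formula guides both proofs. The value $\beta=1$ is the critical gap for a channel to be exposed, and an obstruction needs about $d$ channels which are not exposed.

\begin{lemma}\label{lem:Y}
Let $(g_{ik})$ be standard Gaussian variables, independent of each other and of the network, and let $Y(s)=\sum_{i,k}(g_{ik}-t_{ik}/s)_+^2$. For fixed $\gamma>0$, w.o.p.
\begin{equation*}
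(1-\gamma)\,d\,s/s_0\leq Y(s)\leq(1+\gamma)\,d\,s/s_0\qquad\text{for all } s\in[s_0/3,2/n]\;.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\E N_+^3=\sqrt{2/\pi}$, we have uniformly in $s\leq2/n$
\begin{equation*}
\E Y(s)=Ms\sqrt{\frac2\pi}\int_0^\infty e^{-s^2y^2/2}\,\E(N-y)_+^2\,\rmd y\sim\frac{2Ms}{3\pi}=\frac{d\,s}{s_0}\;.
\end{equation*}
In the same way the $k$-th moment of each term is at most $s\,\E N_+^{2k+1}\leq k!\,s\,C^k$. By \eqref{eq:bernstein}, a fixed relative deviation has probability at most $2e^{-cMs}\leq2e^{-cd}$. As $Y$ is non-decreasing, a union bound over a geometric grid of $O(L)$ values of $s$ concludes the proof. \qed
\end{proof}

\section{Existence of Gibbs measures}\label{sec:existence}

\subsection{Exposed channels}

In this section $w_{ik}$ is the orthogonal projection of $-\sgn(z_{ik})a_{ik}$ on $x_0^\perp$. These vectors are independent standard Gaussian vectors of $x_0^\perp$, they are independent of $z=(z_{ik})$, and
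\begin{equation}\label{eq:local}
r_i(x_0+u)=\sum_k(\ps{w_{ik}}{u}-t_{ik})_+\;,\qquad u\in x_0^\perp\;.
\end{equation}

\begin{proposition}[Small gaps are exposed]\label{prop:exposed}
If $\beta<1$ then w.o.p.\ every channel with $T_i\leq\tau$ is exposed.
\end{proposition}
\begin{proof}
Fix $i$ and let $w$ be the vector $w_{ik}$ of the unit for which $t_{ik}=T_i$. Let $W$ be the matrix with rows $w_{jk}$, $j\neq i$, and let $t$ be the vector of the corresponding $t_{jk}$. If $T_i\leq\tau$ and $i$ is not exposed, then $Wu\leq t$ implies $\ps{w}{u}\leq\tau$. By Farkas' lemma, $w=W^\top\lambda$ for some $\lambda$ in the compact set $\Lambda=\{\lambda\geq0:\ps{t}{\lambda}\leq\tau\}$. It is therefore enough to show that w.o.p.
\begin{equation*}
\min_{\lambda\in\Lambda}\max_{\|v\|=1}\ps{v}{w-W^\top\lambda}\geq1\;.
\end{equation*}
We apply \eqref{eq:gordon} conditionally on $z$ and $w$. The auxiliary problem has the law of the minimum over $\Lambda$ of $\big\|w+\|\lambda\|h\big\|-\ps{g}{\lambda}$. Take $s=2s_0/3$, so that $\tau^2/s^2=\beta^2d/3$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:Y}, w.o.p.\ for all $\lambda\in\Lambda$,
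\begin{equation*}
\ps{g}{\lambda}\leq\|\lambda\|\sqrt{Y(s)}+\frac{\tau}{s}\leq\Big[(1+\|\lambda\|^2)\,\frac{2(1+\gamma)+\beta^2}{3}\,d\Big]^{1/2}\;.
\end{equation*}
On the other hand, w.o.p.\ $\big\|w+\|\lambda\|h\big\|^2\geq(1+\|\lambda\|^2)(1-\gamma)d$ for all $\lambda$. Since $\beta<1$, for $\gamma$ small enough the auxiliary problem is w.o.p.\ at least $c\sqrt d$. We conclude with a union bound over $i$. \qed
\end{proof}

\subsection{Ruling out obstructions}

Near the threshold some channels are not exposed. To handle them we use the dual certificates of compressed sensing \cite{tao}. We say that vectors $(w_j)$ satisfy $\mathrm{RIP}(m)$ if, for some $D>0$,
\begin{equation*}
\tfrac23D\|\lambda\|^2\leq\Big\|\sum_j\lambda_jw_j\Big\|^2\leq\tfrac43D\|\lambda\|^2
\end{equation*}
whenever $\lambda$ has at most $2m$ non-zero coordinates. This property does not depend on the signs of the $w_j$. The next lemma is standard, and we recall the argument of \cite{candes}.

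\begin{lemma}\label{lem:interp}
Assume $\mathrm{RIP}(m)$. For any set $S$ of at most $m$ indices and any $y\in\R^S$ there exists $u$ such that $\ps{w_j}{u}=y_j$ for $j\in S$ and $|\ps{w_j}{u}|\leq\|y\|/\sqrt m$ for $j\notin S$.
\end{lemma}
\begin{proof}
Let $A$ be the matrix with columns $w_j/\sqrt D$ and suppose that $A\lambda=0$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $m$, by decreasing values of $|\lambda_j|$. By polarization,
\begin{equation*}
\tfrac23\|\lambda_{S\cup S_1}\|^2\leq-\sum_{l\geq2}\ps{A\lambda_{S\cup S_1}}{A\lambda_{S_l}}\leq\tfrac{\sqrt2}{3}\|\lambda_{S\cup S_1}\|\sum_{l\geq2}\|\lambda_{S_l}\|\;.
\end{equation*}
The last sum is at most $\|\lambda_{S^c}\|_1/\sqrt m$. Thus $|\ps{\lambda_S}{y}|\leq\|y\|\,\|\lambda_{S^c}\|_1/\sqrt m$ for all $\lambda\in\ker A$. This means that no hyperplane strictly separates the range of $A^\top$ from the compact convex set $\{y\}\times[-\|y\|/\sqrt m,\|y\|/\sqrt m]^{S^c}$, so the two sets meet. \qed
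\end{proof}

\begin{theorem}[Below the threshold]\label{thm:existence}
Assume \textbf{H} and $p\leq\kappa p^\star$ for a fixed $\kappa<1$. Then w.o.p.\ there is no obstruction. In particular the macrocanonical model is a Gibbs measure $\Pi_{\tilde\theta}$, where $\tilde\theta$ minimizes $\log Z$.
\end{theorem}
\begin{proof}
Upon adding channels we assume that $p=\lceil\kappa p^\star\rceil$. We choose $\beta\in(\kappa,1)$. The following properties hold w.o.p.
\begin{itemize}
\item At most $d^{1-\eta}$ channels are not exposed, for some fixed $\eta>0$. This follows from Proposition~\ref{prop:exposed}, \eqref{eq:q} and a binomial tail bound.
\item All the numbers $\nu_i=\ps{\nabla f_i(x_0)}{x_0}$ lie in $[c,C]$. Indeed, $\nu_i$ is the average of the $n$ independent sub-Gaussian variables $\ind_{z_{ik}>0}\ps{a_{ik}}{x_0}$, whose mean is $\|x_0\|^2/\sqrt{2\pi}$, and $n/L\to\infty$.
\item Each channel has at least one and at most $2L^2$ units with $t_{ik}\leq L^2/n$. Indeed, their number is binomial with mean between $c\min(n,L^2)$ and $L^2$.
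\item The $w_{ik}$ satisfy $\mathrm{RIP}(m)$ with $m=\lfloor d/L^2\rfloor$. For independent Gaussian vectors this fails with probability at most $\exp(Cm\log M-cd)$, see \cite{tao}.
\end{itemize}
Suppose that $\theta$ is an obstruction and let $\mathsf I=\{i:\theta_i<0\}$. By Lemma~\ref{lem:obstruction}, $|\mathsf I|\leq d^{1-\eta}$ and $\sum_i\theta_i\nu_i=0$. The second relation shows that $\mathsf I$ is not empty and that
\begin{equation}\label{eq:balance}
\sum_{i\notin\mathsf I}\theta_i\leq C\sum_{i\in\mathsf I}|\theta_i|\;.
\end{equation}
Let $S$ consist of one unit with $t_{ik}\leq L^2/n$ in each channel of $\mathsf I$. Lemma~\ref{lem:interp} gives $u\in x_0^\perp$ such that $\ps{w_{ik}}{u}=2L^2/n$ on $S$ and $|\ps{w_{ik}}{u}|\leq(2L^2/n)\sqrt{|\mathsf I|/m}\leq L^2/n$ outside $S$. By \eqref{eq:local}, $r_i(x_0+u)\geq L^2/n$ for $i\in\mathsf I$, whereas for $i\notin\mathsf I$
\begin{equation*}
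r_i(x_0+u)\leq2L^2\cdot(2L^2/n)\sqrt{|\mathsf I|/m}=o(L^2/n)\;.
\end{equation*}
With \eqref{eq:balance} we obtain $\ps{\theta}{r(x_0+u)}<0$ for large $d$, which contradicts Lemma~\ref{lem:obstruction}. \qed
\end{proof}

\section{Collapse onto the linear region}\label{sec:collapse}

We now construct an obstruction above the threshold. We first give each channel a weight, depending on this channel only, for which the required relations hold in expectation. A concentration argument transfers them to the actual network, except in a small neighborhood of the exemplar which we treat separately.

\subsection{From expectations to finite networks}

In the next lemma $p$ and $q$ are arbitrary.

\begin{lemma}\label{lem:transfer}
Let $(\omega_i,H_i,X_i)_{i\leq p}$ be independent copies of $(\omega,H,X)$, where $\omega$ is real, $H$ is a vector of dimension at most $d+1$ and $X$ is a real function on a set $\mathsf T$. Let $q,\delta\in[1/d,1]$ and $p\leq d^2$ satisfy $pq\delta^2/(dL^3)\to\infty$. Assume that for all unit vectors $v$ and all $y\in\mathsf T$:
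\begin{enumerate}
\item[(a)] $\|\ps{H}{v}\|_{\psi_1}\leq C$, $\E\ps{H}{v}^2\geq c$ and $\|X(y)\|_{\psi_1}\leq C$;
\item[(b)] $|\omega|\leq2+q^{-1}\ind_B$ for an event $B$ of probability $q$;
\item[(c)] $\E[\omega H]=0$ and $\E[\omega X(y)]\geq\delta$;
\item[(d)] there is a deterministic map $\pi:\mathsf T\to\mathsf T$, taking at most $e^{CdL}$ values, such that w.o.p.\ $\sup_{\mathsf T}|X-X\circ\pi|\leq d^{-3}$.
\end{enumerate}
Then w.o.p.\ the $H_i$ span the whole space and there exists $\theta\in\R^p$ such that $\|\theta-\omega\|_\infty\leq1/8$, $\sum_i\theta_iH_i=0$ and $\sum_i\theta_iX_i(y)>0$ for all $y\in\mathsf T$.
\end{lemma}
\begin{proof}
Let $\xi$ be one of the variables $X(y)$ or $\ps{H}{v}$. We have $\E[e^{|\xi|/C}\mid B]\leq2d$, so by Jensen's inequality the $\psi_1$ norm of $\xi$ given $B$ is at most $CL$. Using (b) we get $\E|\omega\xi|^k\leq k!\,q\,(CL/q)^k$ for $k\geq2$. Let $\gamma>0$ be a small constant. By \eqref{eq:bernstein}, both $p^{-1}\sum_i\omega_i\xi_i$ and $p^{-1}\sum_i|\xi_i|$ are within $\gamma\delta$ of their expectations, except with probability $4\exp(-c\gamma^2pq\delta^2/L^2)$. Hence this holds w.o.p.\ for all $y\in\pi(\mathsf T)$ and all $v$ in a $d^{-1}$-net of the unit sphere.

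A seminorm which is at most $b$ on this net is at most $2b$ on the sphere. It follows that $\|p^{-1}\sum_i\omega_iH_i\|\leq2\gamma\delta$, and that the seminorm $v\mapsto p^{-1}\sum_i|\ps{H_i}{v}|$ is $C$-Lipschitz. By (a) and H\"older's inequality $\E|\ps{H}{v}|\geq c$, so this seminorm is bounded below by a constant on the sphere. It is the support function of the convex set $\{p^{-1}\sum_i\Delta_iH_i:\|\Delta\|_\infty\leq1\}$, which therefore contains a centered ball of radius $c$. Thus the $H_i$ span the space, and there exists $\Delta$ with $\|\Delta\|_\infty\leq C\gamma\delta$ such that $\theta=\omega+\Delta$ satisfies $\sum_i\theta_iH_i=0$.

For $y\in\pi(\mathsf T)$ we obtain $p^{-1}\sum_i\theta_iX_i(y)\geq\delta-C\gamma\delta$, with $C$ independent of $\gamma$. Since $\|\theta\|_\infty\leq4d$, passing to all $y\in\mathsf T$ costs at most $4d^{-2}=o(\delta)$. We conclude by taking $\gamma$ small enough. \qed
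\end{proof}

\subsection{Far from the exemplar}

From now on $1<\beta<\kappa$, so that $pq\geq d^{1+\eta}$ for some $\eta>0$ by \eqref{eq:q}. It is convenient to make the features homogeneous. Let $\bar a_{ik}=(a_{ik},b_{ik})$, $\bar x=(x,\sigma)$ and $e=(x_0,\sigma)$, which is a unit vector of $\R^{d+1}$. For $y\in\R^{d+1}$ we set
\begin{equation*}
\bar r_i(y)=\sum_k\big(-\sgn(z_{ik})\ps{\bar a_{ik}}{y}\big)_+\;,\qquad\Gamma_i=\sum_k\ind_{z_{ik}>0}\,\bar a_{ik}\;.
\end{equation*}
Then $\bar r_i(\bar x)=r_i(x)$ and $nf_i(x)=\ps{\Gamma_i}{\bar x}+\bar r_i(\bar x)$. In the rest of Section~\ref{sec:collapse}, $w_{ik}$ is the projection of $-\sgn(z_{ik})\bar a_{ik}$ on $e^\perp$. These are again independent standard Gaussian vectors, independent of $z$. We denote by $\mathsf B=\{i:T_i>\tau\}$ the set of channels with a large gap.

\begin{proposition}[Choice of the weights]\label{prop:far}
W.o.p.\ the $\Gamma_i$ span $\R^{d+1}$ and there exists $\theta\in\R^p$ such that $\sum_i\theta_i\Gamma_i=0$, $\theta_i\geq1/2$ for $i\notin\mathsf B$, $\theta_i\geq-1/q$ for $i\in\mathsf B$, and $\ps{\theta}{\bar r(y)}>0$ for every $y\neq0$ whose angle with $e$ is at least $1/n$.
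\end{proposition}
\begin{proof}
We check the assumptions of Lemma~\ref{lem:transfer} and drop the channel index. Let $\mathsf T$ be the set of unit vectors $y=e\cos\alpha+v\sin\alpha$, with $v\in e^\perp$ a unit vector and $\alpha\in[1/n,\pi]$. Let $G$ be the projection of $\Gamma$ on $e^\perp$ and define
\begin{equation*}
V=\frac{\ps{\Gamma}{e}}{\E\ps{\Gamma}{e}}=\frac{\sum_k(z_k)_+}{n\E N_+}\;,\qquad H=\Big(V,\frac{G}{\sqrt n}\Big)\;,\qquad X(y)=\frac{\bar r(y)-V\,\E\bar r(y)}{\sqrt n\,\alpha^{3/2}}\;.
\end{equation*}
Note that $\E X(y)=0$.

\emph{Fluctuations.} We have $\|V-1\|_{\psi_1}\leq C/\sqrt n$. Given $z$, the vector $G$ is centered Gaussian with covariance $\sum_k\ind_{z_k>0}$ times the identity. Hence $H$ satisfies (a). Next, $\bar r(y)$ is the sum of the independent variables $\xi_k=(\ps{w_k}{v}\sin\alpha-t_k\cos\alpha)_+$. If $\alpha\leq1$ then for $l\geq1$
\begin{equation*}
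\E\xi_k^l\leq\int_0^\infty\E(\alpha N_+-t/2)_+^l\,\rmd t\leq l!\,\alpha\,(C\alpha)^l\;,
\end{equation*}
and the final bound is clear if $\alpha\geq1$. Since $n\alpha\geq1$, \eqref{eq:bernstein} gives $\|\bar r(y)-\E\bar r(y)\|_{\psi_1}\leq C\sqrt n\,\alpha^{3/2}$. Moreover $\E\bar r(y)\leq Cn\alpha^2$, so that $\|X(y)\|_{\psi_1}\leq C$. Finally, $X$ is Lipschitz on $\mathsf T$ with constant at most $d^C(1+\max_k\|\bar a_k\|)$. A net of polynomially small mesh gives (d).

\emph{Effect of a large gap.} Let $\rho(t)=\E(N\sin\alpha-t\cos\alpha)_+$ and $\chi=\E\rho(|N|)/\E N_+$. Then
\begin{equation}\label{eq:cond}
\E[X(y)\mid z]=\frac{1}{\sqrt n\,\alpha^{3/2}}\sum_k\big(\rho(t_k)-\chi\,(z_k)_+\big)\;.
\end{equation}
The function $b\mapsto\E(bN-\cos\alpha)_+$ is even and convex, so $\rho(t)/t$ is non-increasing in $t>0$. Thus $\rho(t)-\chi t/2$ changes sign at most once, from positive to negative. Its expectation at $t=|N|$ is zero, so its expectation given $|N|>\tau$ is non-positive. Let $B=\{\min_kt_k>\tau\}$. The signs of the $z_k$ are still symmetric given $B$ and the $t_k$, and we obtain
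\begin{equation}\label{eq:gapdrift}
\E[X(y)\mid B]\leq0\;.
\end{equation}

\emph{A weight which acts at all scales.} Let $\Psi(t)=(|t|+1/n)^{-1/2}-c_nt$, where $c_n\in[0,1]$ is chosen so that $\E[\Psi(N)N_+]=0$. Let $\zeta=n^{-1/2}\sum_k(\Psi(z_k)-\E\Psi(N))$. By \eqref{eq:cond}, and since $\E[N\rho(|N|)]=0$,
\begin{equation*}
\E[\zeta X(y)]=\alpha^{-3/2}\,\E\big[(|N|+1/n)^{-1/2}\rho(|N|)\big]\geq c\;.
\end{equation*}
Let us justify the inequality. If $\alpha\leq\pi/2$ we restrict the expectation to $\{|N|\leq\alpha\}$, on which $\rho(|N|)\geq c\alpha$ and $|N|+1/n\leq2\alpha$. If $\alpha\geq\pi/2$ we use that $\rho(t)\geq\Prob(N\geq1)$ for $t\geq1$.

We have $\E\Psi(N)^2\leq CL$ and $\E\Psi(N)^4\leq Cn$, hence $\E\zeta^4\leq CL^2$. The truncated variable $\bar\zeta=\zeta\ind_{|\zeta|\leq L^2}$ satisfies $\E(\zeta-\bar\zeta)^2\leq C/L^2$. Therefore $\E[\bar\zeta X(y)]\geq c$ as well.

\emph{Conclusion.} We define
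\begin{equation*}
\omega=1-\frac{\ind_B}{q}+\frac{\bar\zeta}{4L^2}-\mu\;,\qquad\mu=1-\E[V\mid B]+\frac{\E[\bar\zeta V]}{4L^2}\;.
\end{equation*}
Since $\tau\to0$ we have $\E[V\mid B]\to1$, and $|\E[\bar\zeta V]|\leq C\sqrt L$. Thus $\mu\to0$ and (b) holds. The choice of $\mu$ gives $\E[\omega V]=0$, and $\E[\omega G]=0$ because $\omega$ is a function of $z$. By \eqref{eq:gapdrift}, $\E[\omega X(y)]\geq c/L^2$. Hence (c) holds with $\delta=c/L^2$, and Lemma~\ref{lem:transfer} applies since $pq\geq d^{1+\eta}$.

The relation $\sum_i\theta_iH_i=0$ means that $\sum_i\theta_i\Gamma_i=0$. It also gives $\ps{\theta}{\bar r(y)}=\sqrt n\,\alpha^{3/2}\sum_i\theta_iX_i(y)>0$ on $\mathsf T$, which extends by homogeneity. The lower bounds on $\theta_i$ follow from $\|\theta-\omega\|_\infty\leq1/8$. \qed
\end{proof}

\subsection{Close to the exemplar}

For $u\in e^\perp$ we write
\begin{equation*}
P(u)=\sum_{i\notin\mathsf B}\bar r_i(e+u)\;,\qquad Q(u)=\sum_{i\in\mathsf B}\bar r_i(e+u)\;,
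\end{equation*}
where $\bar r_i(e+u)=\sum_k(\ps{w_{ik}}{u}-t_{ik})_+$. We show that no unit of $\mathsf B$ can change sign before $P$ is large. This is where the condition $\beta>1$ is used.

\begin{proposition}[Large gaps are hidden]\label{prop:near}
W.o.p., for every $u\in e^\perp$ such that $\|u\|\leq2/n$ and $Q(u)>0$,
\begin{equation*}
Q(u)\leq\frac{d\|u\|^2}{2\tau}\qquad\text{and}\qquad P(u)\geq\frac{cM\|u\|^2}{L}\;.
\end{equation*}
\end{proposition}
\begin{proof}
We write $u=sv$ with $\|v\|=1$, and note that $\tau/s\geq n\tau/2\geq cL$. For a fixed set $S$ of $l$ units, Gaussian concentration gives $\|\sum_Sw_{ik}\|\leq\sqrt{ld}+lL^{2/3}$, except with probability $\exp(-lL^{4/3}/2)$. There are at most $M^l$ such sets, so w.o.p.\ this bound holds for all $S$. Taking for $S$ the units which contribute to $Q(u)$ we get
\begin{equation*}
Q(u)\leq\max_{l\geq0}\big(s\sqrt{ld}-l\tau/2\big)\leq d\,s^2/(2\tau)\;.
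\end{equation*}

We turn to the second bound. Let $\mathsf U$ be the compact set of the $u\in e^\perp$ such that $\|u\|\leq2/n$ and $\ps{w_{ik}}{u}\geq\tau$ for some unit of a channel in $\mathsf B$. It contains all the vectors under consideration, and we may assume that it is not empty. Let $W$ and $t$ collect the $w_{ik}$ and $t_{ik}$ for $i\notin\mathsf B$. Then $P(u)$ is the maximum of $\ps{\lambda}{Wu-t}$ over the vectors $\lambda$ with coordinates in $[0,1]$. We condition on $z$ and on the $w_{ik}$, $i\in\mathsf B$, and apply \eqref{eq:gordon} with $F(u,\lambda)=-\ps{t}{\lambda}-c'M\|u\|^2/L$, where $c'$ is a small constant. It is enough to show that w.o.p., for all $sv\in\mathsf U$,
\begin{equation}\label{eq:aux}
s\,\max_\lambda\big[\ps{g-t/s}{\lambda}+\|\lambda\|\ps{h}{v}\big]\geq cMs^2/L\;.
\end{equation}
W.o.p.\ we have $\ps{w_{ik}}{v}^2+\ps{h}{v}^2\leq\beta^{1/3}d$ for all units and all unit vectors $v$. For $sv\in\mathsf U$ this gives
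\begin{equation*}
\frac{\ps{h}{v}^2}{d}\leq\beta^{1/3}-\frac{4\beta^2s_0^2}{27s^2}\leq\beta^{-1/2}\,\frac{s}{s_0}\;.
\end{equation*}
The second inequality is the arithmetic-geometric mean inequality, applied to $4\beta^2s_0^2/(27s^2)$ and two copies of $\beta^{-1/2}s/(2s_0)$. The first one also shows that $s\geq s_0/3$.

Complete $g$ with independent Gaussian coordinates for the channels of $\mathsf B$. By Lemma~\ref{lem:Y}, w.o.p.\ $Y(s)\geq\beta^{-1/4}d\,s/s_0$, so that $|\ps{h}{v}|\leq\beta^{-1/8}\sqrt{Y(s)}$. W.o.p.\ we also have $\max|g_{ik}|\leq L^{2/3}<\tau/s$. The channels of $\mathsf B$ then do not contribute to $Y(s)$, and $\lambda=(g-t/s)_+/L$ has its coordinates in $[0,1]$. With this choice the left-hand side of \eqref{eq:aux} is at least $(1-\beta^{-1/8})\,sY(s)/L\geq cMs^2/L$. \qed
\end{proof}

\subsection{Combining the estimates}

\begin{theorem}[Above the threshold]\label{thm:collapse}
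Assume \textbf{H} and $\kappa p^\star\leq p\leq d^K$ for a fixed $\kappa>1$. Then w.o.p.\ the following statements hold.
\begin{enumerate}
\item[(i)] A distribution is admissible if and only if it is supported by $\mathsf R$ and has mean $x_0$. In particular no Gibbs measure $\Pi_\theta$ is admissible.
\item[(ii)] The macrocanonical model has density proportional to $\ind_{\mathsf R}(x)\,e^{\ps{u}{x}}J(x)$ for some $u\in\R^d$.
\item[(iii)] For every $x\in\mathsf R$, the vector $(x,\sigma)$ is zero or makes an angle less than $1/n$ with $(x_0,\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let $p=\lceil\kappa p^\star\rceil$ and take $\theta$ from Proposition~\ref{prop:far}, which immediately gives (iii). We claim that $\ps{\theta}{\bar r(y)}>0$ whenever $\bar r(y)\neq0$. By homogeneity and Proposition~\ref{prop:far} we only have to consider $y=e+u$ with $u\in e^\perp$ and $\|u\|\leq\tan(1/n)\leq2/n$. We have $\ps{\theta}{\bar r(y)}\geq P(u)/2-Q(u)/q$. If $Q(u)=0$ the claim is clear. Otherwise Proposition~\ref{prop:near} gives
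\begin{equation*}
\ps{\theta}{\bar r(y)}\geq\frac{M\|u\|^2}{2}\Big(\frac cL-\frac{d}{pq\,n\tau}\Big)>0\;,
\end{equation*}
since $pq\geq d^{1+\eta}$ and $n\tau\geq1$. As $\sum_i\theta_i\Gamma_i=0$, the function $\ps{\theta}{f-f(x_0)}=\ps{\theta}{r}/n$ is non-negative and vanishes exactly on $\mathsf R$. For larger $p$ we cover the channels by at most $d^K$ groups of size $\lceil\kappa p^\star\rceil$ and add the corresponding vectors $\theta$. The sum has the same property.

Hence admissible distributions are supported by $\mathsf R$. On this set $f(x)-f(x_0)=df(x_0)(x-x_0)$, and $df(x_0)$ is injective because the $\Gamma_i$ span $\R^{d+1}$. This proves (i), since Gibbs measures have full support and $\mathsf R\neq\R^d$.

As $x_0$ is interior to $\mathsf R$, the smooth convex function $u\mapsto\log\int_{\mathsf R}e^{\ps{u}{x-x_0}}J(x)\,\rmd x$ is coercive. At its minimizer the distribution $\widetilde\Pi$ described in (ii) has mean $x_0$. For any admissible $\Pi$, (i) gives $H_J(\Pi)=H_J(\widetilde\Pi)-\mathrm{KL}(\Pi|\widetilde\Pi)$, which proves (ii). \qed
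\end{proof}

Theorem~\ref{thm:collapse} has a consequence for the search of the parameters. Consider the gradient descent $\theta_{l+1}=\theta_l+\delta_{l+1}(\Pi_{\theta_l}(f)-f(x_0))$ on $\log Z$, without projection and with positive steps such that $\sum_l\delta_l=\infty$. Its iterates are unbounded. Indeed, if $\theta$ is the obstruction above, then $\theta'\mapsto\ps{\theta}{\Pi_{\theta'}(f)-f(x_0)}$ is continuous and positive, so bounded iterates would satisfy $\ps{\theta}{\theta_l}\to\infty$.

\section{Other features and models}

\subsection{Convolutional features}\label{sec:conv}

Stationary texture models require the units of a channel to share their weights. We index the pixels by $\Z/d\Z$ and consider
\begin{equation}\label{eq:conv}
f_i(x)=\frac1d\sum_{k}\big((a_i*x)(k)\big)_+\;,
\end{equation}
where $*$ is the periodic convolution and $a_1,\dots,a_p$ are independent standard Gaussian vectors of $\R^d$. This is \eqref{eq:features} with $n=d$, $\sigma=0$ and $a_{ik}=a_i(k-\cdot)$. We assume that $\|x_0\|=1$ and write $\hat x_0(j)=\sum_kx_0(k)e^{-2\pi\mathrm{i}jk/d}$, so that the power spectrum $|\hat x_0|^2$ has mean one.

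We use a theorem of Krahmer, Mendelson and Rauhut \cite[Theorem 1.1, and Section 4 for Gaussian generators]{kmr}. Keep $d$ fixed rows of a $D\times D$ circulant matrix generated by a standard Gaussian vector. If $d\geq Cm\log^2(2m)\log^2D$, then the columns satisfy $\mathrm{RIP}(m)$ with probability tending to one as $D\to\infty$.

\begin{theorem}[Convolutional layers]\label{thm:conv}
Assume that $|\hat x_0|^2\geq1/K$ for at least $d/K$ frequencies and that $\max|\hat x_0|^2\leq d/\log^2d$. If $p\leq d^{3/2}/\log^9d$, then with probability tending to one the macrocanonical model associated with \eqref{eq:conv} is a Gibbs measure.
\end{theorem}
\begin{proof}
We may assume that $p=\lceil d^{3/2}/L^9\rceil$. Choose $p'\in[p,p+d]$ coprime with $d$, so that $\Z/d\Z\times\Z/p'\Z$ is cyclic. In the matrix of the convolution by a white noise on this group, keep the rows indexed by $\Z/d\Z\times\{0\}$. The columns are then the translates of $p'$ independent Gaussian vectors. Hence, with probability tending to one, the $a_{ik}$ satisfy $\mathrm{RIP}(m)$ with $m=\lfloor cd/L^4\rfloor$.

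Let $\eta=m/(dpL)$ and $\tau=\eta\sqrt m/2$, so that $d\tau$ is of order $L^2$. Each $z_{ik}$ is standard Gaussian. By Markov's inequality, with probability at least $1-1/L$ fewer than $m$ units satisfy $t_{ik}\leq\eta$.

We now show that w.o.p.\ every channel has a unit with $z_{ik}\in(0,\tau]$. The covariance of $z_i=a_i*x_0$ has eigenvalues $|\hat x_0|^2$. Conditioning on fewer than $l=\lfloor d/(2K)\rfloor$ coordinates changes it by a matrix of rank less than $l$, which leaves at least $d/(2K)$ eigenvalues no smaller than $1/K$. Some coordinate then has conditional variance at least $1/(2K^2)$. By induction we find indices $k_1,\dots,k_l$ such that
\begin{equation*}
z_{ik_j}=\mu_j+v_j\xi_j\;,\qquad 1/(2K^2)\leq v_j^2\leq1\;,
\end{equation*}
where the $\xi_j$ are independent standard Gaussian variables and $\mu_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. The map $a_i\mapsto\|z_i\|$ is $(\sqrt d/L)$-Lipschitz. Thus w.o.p.\ $\|z_i\|$ and $\|\xi\|$ are at most $2\sqrt d$, so that $\sum_j\mu_j^2\leq16d$ and at least $l/2$ indices satisfy $|\mu_j|\leq C$. At each such index the conditional probability that $z_{ik_j}\in(0,\tau]$ is at least $c\tau$. The probability of $l/2$ successive failures is at most $(1-c\tau)^{l/2}\leq e^{-cL^2}$, as required.

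Fix a channel and such a unit. Let $S$ consist of this unit and of all units with $t_{jk}\leq\eta$. We apply Lemma~\ref{lem:interp} to the vectors $-\sgn(z_{jk})a_{jk}$, with the value $2\tau$ on the chosen unit and $0$ on the rest of $S$. Outside $S$ the scalar products with $u$ are at most $2\tau/\sqrt m=\eta$. Hence the chosen unit is the only one which changes sign at $x_0+u$, and every channel is exposed.

By Lemma~\ref{lem:obstruction} an obstruction would satisfy $\theta\geq0$ and $\sum_i\theta_i\ps{\nabla f_i(x_0)}{x_0}=0$. This is impossible, since $\ps{\nabla f_i(x_0)}{x_0}=f_i(x_0)>0$ for all $i$. \qed
\end{proof}

\subsection{Smooth units}\label{sec:smooth}

We return to independent weights and replace the rectifier by the softplus function $\varphi(t)=\log(1+e^t)$. If $p\leq d$ then $df(x_0)$ has rank $p$ almost surely, because its Gram determinant is a non-zero analytic function of the weights. The model is then a Gibbs measure by \cite[Proposition 1]{ddgl}. This range cannot be extended by more than a logarithmic factor.

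\begin{theorem}[Softplus units]\label{thm:smooth}
Assume \textbf{H}, $\varphi(t)=\log(1+e^t)$ and $p\geq d\log^4d$. Then w.o.p.\ the Dirac mass at $x_0$ is the only admissible distribution.
\end{theorem}
\begin{proof}
We may assume that $p=\lceil dL^4\rceil$. We apply Lemma~\ref{lem:transfer} with $q=1$ and $\mathsf T=\R^d\setminus\{x_0\}$. Write $x=x_0+sv$ with $s>0$ and $\|v\|=1$, and let $\bar s=\min(s,s^2)$. Dropping the channel index, we have $n(f(x)-f(x_0))=\ps{\Gamma}{x-x_0}+r(x)$, where now
\begin{gather*}
\Gamma=\sum_k\varphi'(z_k)a_k\;,\qquad r(x)=\sum_kD(z_k,s\ps{a_k}{v})\;,\\
D(z,y)=\varphi(z+y)-\varphi(z)-\varphi'(z)y=y^2\int_0^1(1-t)\varphi''(z+ty)\,\rmd t\;.
\end{gather*}
Since $0\leq D(z,y)\leq\min(|y|,y^2)$, each term of $r(x)$ has $\psi_1$ norm at most $C\bar s$. It is at least $c\bar s$ on the event $\{|z_k|\leq2,\ |\ps{a_k}{v}|\geq1/2\}$, whose probability exceeds $1/2$. Hence $cn\bar s\leq\E r(x)\leq Cn\bar s$.

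Gaussian integration by parts gives $\E\ps{\Gamma}{x_0}=n\|x_0\|^2\E\varphi''(N)$, which is of order $n$. Let $G$ be the projection of $\Gamma$ on $x_0^\perp$ and set
\begin{equation*}
V=\frac{\ps{\Gamma}{x_0}}{\E\ps{\Gamma}{x_0}}\;,\qquad H=\Big(V,\frac G{\sqrt n}\Big)\;,\qquad X(x)=\frac{r(x)-V\,\E r(x)}{\sqrt n\,\bar s}\;.
\end{equation*}
Given the $\ps{a_k}{x_0}$ and the $b_k$, the vector $G$ is centered Gaussian with covariance $\sum_k\varphi'(z_k)^2$ times the identity. Moreover $\|V-1\|_{\psi_1}\leq C/\sqrt n$, and (a) follows.

The function $D(z_k,s\ps{a_k}{v})/\bar s$ is Lipschitz in $(s,v)$ for $s\leq1$ and in $(1/s,v)$ for $s\geq1$, with constant $C(1+|z_k|+\|a_k\|)^3$. For $s\leq1$ this follows from the integral formula, and for $s\geq1$ from the boundedness of $\varphi'$ and of $\varphi(t)-t\varphi'(t)$. This gives (d).

Let $A=\sum_k\ps{a_k}{x_0}$. Since $\varphi(t)-t/2$ is even, changing the signs of all the weights of the channel leaves $r$ unchanged, turns $A$ into $-A$, and turns $\ps{\Gamma}{x_0}$ into $\ps{\Gamma}{x_0}-A$. Therefore $\E[\sgn(A)r(x)]=0$, and
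\begin{equation*}
\mu=\E[\sgn(A)V]=\frac{\E|A|}{2\,\E\ps{\Gamma}{x_0}}
\end{equation*}
is of order $n^{-1/2}$. The weight $\omega=\mu-\sgn(A)$ satisfies (b), $\E[\omega H]=0$ and $\E[\omega X(x)]=\mu\,\E r(x)/(\sqrt n\,\bar s)\geq c$. Lemma~\ref{lem:transfer} gives $\theta$ such that $\ps{\theta}{f(x)-f(x_0)}>0$ for all $x\neq x_0$, which concludes the proof. \qed
\end{proof}

\subsection{Comparison with microcanonical models}

Almost sure constraints determine the exemplar much earlier. Consider rectified units under \textbf{H}, with $p=d+1$. For fixed $x\neq x_0$, the weights of a channel for which $f_i(x)=f_i(x_0)>0$ lie in a finite union of hyperplanes. Imposing this on $d+1$ channels and letting $x$ vary gives a semi-algebraic set of weights of codimension at least one. Since w.o.p.\ all the $f_i(x_0)$ are positive, $x_0$ is w.o.p.\ the only image with $f(x)=f(x_0)$. Thus, for $d<p\leq\kappa p^\star$ with $\kappa<1$, the microcanonical model is a copy of the exemplar while the macrocanonical model has a positive density on $\R^d$.

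\section{Perspectives}\label{sec:persp}

Our threshold is sharp for one layer with independent weights. For convolutions we have only proved existence, for filters with full support, and we do not know whether the collapse occurs at \eqref{eq:pstar}. The powers of the logarithm in Theorems~\ref{thm:conv} and~\ref{thm:smooth} have not been optimized. Deep or trained networks are not covered. In particular, our results do not explain the divergence observed in \cite{ddgl}, where $p$ is much smaller than $d$. Finally, a Gibbs measure can have full support and still put most of its mass near the exemplar. Computing the entropy of the model between $d$ and $p^\star$ would tell how much innovation remains in this range.

\begin{thebibliography}{21}

\bibitem{barndorff} Barndorff-Nielsen, O.: Information and Exponential Families in Statistical Theory. Wiley (1978)

\bibitem{blm} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

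\bibitem{brochard} Brochard, A., Zhang, S., Mallat, S.: Generalized rectifier wavelet covariance models for texture synthesis. arXiv:2203.07902 (2022)

\bibitem{bruna} Bruna, J., Mallat, S.: Multiscale sparse microcanonical models. Math. Stat. Learn. \textbf{1} (2018)

\bibitem{candes} Cand\`es, E.J.: The restricted isometry property and its implications for compressed sensing. C. R. Math. \textbf{346}, 589--592 (2008)

\bibitem{sur} Cand\`es, E.J., Sur, P.: The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist. \textbf{48}, 27--42 (2020)

\bibitem{tao} Cand\`es, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory \textbf{51}, 4203--4215 (2005)

\bibitem{csiszar} Csisz\'ar, I.: $I$-divergence geometry of probability distributions and minimization problems. Ann. Probab. \textbf{3}, 146--158 (1975)

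\bibitem{dddgl} De Bortoli, V., Desolneux, A., Durmus, A., Galerne, B., Leclaire, A.: Maximum entropy methods for texture synthesis: theory and practice. arXiv:1912.01691 (2019)

\bibitem{ddgl} De Bortoli, V., Desolneux, A., Galerne, B., Leclaire, A.: Macrocanonical models for texture synthesis. arXiv:1904.06396 (2019)

\bibitem{gatys} Gatys, L.A., Ecker, A.S., Bethge, M.: Texture synthesis using convolutional neural networks. In: NIPS (2015)

\bibitem{gordon} Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, pp. 84--106 (1988)

\bibitem{kabluchko} Kabluchko, Z.: Face numbers of high-dimensional Poisson zero cells. arXiv:2110.08201 (2021)

\bibitem{kmr} Krahmer, F., Mendelson, S., Rauhut, H.: Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math. \textbf{67}, 1877--1904 (2014)

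\bibitem{lu} Lu, Y., Zhu, S.C., Wu, Y.N.: Learning FRAME models using CNN filters. In: AAAI (2016)

\bibitem{portilla} Portilla, J., Simoncelli, E.P.: A parametric texture model based on joint statistics of complex wavelet coefficients. Int. J. Comput. Vis. \textbf{40} (2000)

\bibitem{toh} Thrampoulidis, C., Oymak, S., Hassibi, B.: The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837 (2014)

\bibitem{ustyuzhaninov} Ustyuzhaninov, I., Brendel, W., Gatys, L.A., Bethge, M.: Texture synthesis using shallow convolutional networks with random filters. arXiv:1606.00021 (2016)

\bibitem{wendel} Wendel, J.G.: A problem in geometric probability. Math. Scand. \textbf{11}, 109--111 (1962)

\bibitem{xie} Xie, X.: The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492 (2026)

\bibitem{zhu} Zhu, S.C., Wu, Y.N., Mumford, D.: Filters, random fields and maximum entropy (FRAME): towards a unified theory for texture modeling. Int. J. Comput. Vis. \textbf{27}, 107--126 (1998)

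\end{thebibliography}
\end{document}
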